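# Moreau envelope slows down Frank-Wolfe algorithm for SVM-type multi-category classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tajima, Hirohashi, Zara and Kato train multi-category SVMs by the Frank-Wolfe method on the dual problem, and use the Moreau envelope of the loss to accelerate it. We ask whether the envelope does accelerate it, and prove that on large Gaussian samples it does the opposite. Take $n$ examples of dimension $d$ from a two-class Gaussian mixture, with $\log n\lesssim d\lesssim n/\log n$, and smoothing parameter $\gamma\in[0,1]$. From the worst starting point, the number of iterations needed to reach duality gap $\epsilon$ is $1+(\gamma+d/n)^2/\epsilon$, up to logarithmic factors. Under a non-degeneracy condition, the upper bound and the $\gamma^2/\epsilon$ lower bound extend to the multi-category hinge, top-$k$ and Usunier losses. The slowdown also occurs from the usual zero initialization. It disappears if the direction finding step is replaced by a projection.

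## 1 Background and Motivation

The multi-category SVM of Crammer and Singer [2] has many variants, including the top-$k$ and Usunier SVMs [3]. Tajima et al. [1] collected their losses into one class, called *mdos-type*. They showed that the dual Frank-Wolfe method with exact line search (LSFW) has closed-form iterations for this class, and that the closed forms survive when the loss is replaced by its Moreau envelope. The envelope makes the dual strongly concave, which is known to speed up dual coordinate ascent [4]. They expect the same for LSFW, and conjecture that high-dimensional features help for the same reason. Does either of these actually reduce the number of iterations?

The existing analyses do not decide this. Without smoothing, LSFW is the line-search bundle method, and $O(1/\epsilon)$ iterations suffice [5, 6]. The same argument gives $O(1/\epsilon)$ with smoothing. Saha et al. [7] constructed instances on which bundle methods need $\Omega(1/\epsilon)$ iterations. They also pointed out that the linear convergence seen in practice remained unexplained. For a fixed problem whose solution lies inside a proper face, Canon and Cullum [8] showed that, once zigzagging begins, the error exceeds $1/(t\log^{2+\delta}t)$ for infinitely many iterations $t$. This is still the bound listed for that regime in the recent overview [9]. Li et al. [10] computed the exact $1/t$ asymptotics for an example on a triangle. None of these results identifies how the actual rate depends on the smoothing, the dimension or the sample size.

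The main contribution of this study is to determine that dependence. The governing quantity is the *vertex gap* $\Delta$, the dual error of the best vertex of the dual domain. We prove a lower bound of about $\Delta/\epsilon$ iterations at every small accuracy $\epsilon$. On Gaussian data, smoothing forces $\Delta\gtrsim\gamma^2$, and dimension forces $\Delta\gtrsim(d/n)^2$ up to a logarithm. A matching upper bound shows that these two effects account for the whole rate. For example, take two classes in fixed dimension, a generic regularization parameter, the zero initialization and $\epsilon=n^{-2}$. Then LSFW needs $O(\log^3n)$ iterations without smoothing, and $\Omega(n^2/\log^2n)$ iterations with any fixed $\gamma\in(0,1/2)$.

In addition, we locate the cause. The closed form of [1] linearizes the smoothing term, so the method can move only toward vertices. If the term is kept in the direction finding step, convergence is linear.

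**Notation:** We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{\rm op}$ for the operator norm, $e_j$ for a coordinate vector, and $\operatorname{avg}$ for $\frac1n\sum_{i=1}^n$. The smoothing parameter, called $\gamma_{\rm sm}$ in [1], is $\gamma$ here. The step size is $\eta$.

## 2 Methods and Technical Solutions

### 2.1 Mdos-Type Losses and Frank-Wolfe Algorithm

The examples are $(x_i,y_i)\in\mathbb R^d\times[m]$, and the parameter is $W\in\mathbb R^{d\times m}$. An mdos-type loss has the form
$$\Phi(s;y)=\max_{\beta\in\mathcal B}\langle\beta,\mathbf 1-e_y+s-s_y\mathbf 1\rangle .$$
We assume that $\mathcal B\subset\mathbb R^m_+$ is a full-dimensional polytope containing $0$. This covers the max hinge, top-$k$ ($k<m$) and Usunier losses and their weighted versions.

The polytope $Q_y:=\{\langle\beta,\mathbf 1\rangle e_y-\beta:\beta\in\mathcal B\}$ is full-dimensional in $\mathbf 1^\perp$ and has $0$ as a vertex. Let $b$ be the largest norm of a point of any $Q_y$. The Moreau envelope of $\Phi$ is
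$$\Phi_\gamma(s;y)=\max_{\alpha\in Q_y}\Big\{\langle\alpha,e_y-s\rangle-\frac\gamma2\|\alpha\|^2\Big\},\qquad \Phi_0=\Phi .$$
The primal and dual objectives are
$$P(W)=\frac\lambda2\|W\|^2+\operatorname{avg}\Phi_\gamma(W^\top x_i;y_i),$$
$$D(A)=-\frac\lambda2\|W(A)\|^2+\operatorname{avg}\Big(\langle e_{y_i},\alpha_i\rangle-\frac\gamma2\|\alpha_i\|^2\Big),$$
where $A=[\alpha_1,\dots,\alpha_n]\in\prod_iQ_{y_i}$ and $W(A)=\frac1{\lambda n}\sum_ix_i\alpha_i^\top$. Put
$$z_i(W):=e_{y_i}-W^\top x_i,\qquad \|B\|_D^2:=\lambda\|W(B)\|^2+\frac\gamma n\|B\|^2 .$$

An iteration of LSFW has two steps.

- **Direction finding.** For each $i$, take a vertex $u_i$ of $Q_{y_i}$ maximizing $\langle u,\,z_i(W(A))-\gamma\alpha_i\rangle$.
- **Line search.** Put $g=\langle\nabla D(A),U-A\rangle$ and $\eta=\min\{1,\,g/\|U-A\|_D^2\}$, with $\eta=0$ if $g=0$. Move to $A+\eta(U-A)$.

These solve exactly the two subproblems posed in [1]. The formulas printed there have a sign misprint and a scaling misprint in the smoothing terms.

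As in [1], a run stops when the duality gap $P(W(A))-D(A)$ is at most $\epsilon$. Let $N(\epsilon)$ be the largest number of iterations this takes, over all feasible starting points and all ways of breaking ties.

Fix a maximizer $A_\star$ of $D$ and put $W_\star=W(A_\star)$. The dual error is at most the duality gap, and it splits as
$$E(A):=D(A_\star)-D(A)=h(A)+\tfrac12\|A-A_\star\|_D^2,\tag{1}$$
where $h(A):=\langle\nabla D(A_\star),A_\star-A\rangle\ge0$. We write $E_t,h_t,\eta_t$ for the values at iteration $t$.

### 2.2 Lower Bound from Vertex Gap

**Definition 1.** The *vertex gap* $\Delta$ is the minimum of $E$ over the vertices of $\prod_iQ_{y_i}$.

**Theorem 2.1.** *Let $\Delta>0$ and $\theta\in(0,\frac12]$. Consider a run with $h_0>0$ and $\eta_t\le1-\theta$ for all $t$, and put $k_0=E_0/h_0$. If $E_t\le\epsilon<E_0$, then*
$$t\ \ge\ \frac{\theta^2\Delta\,\big(1/\epsilon-k_0^2/E_0\big)}{2\big(k_0+\theta^{-1}\log(E_0/\epsilon)\big)^2}.$$
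*Moreover, $\limsup_t tE_t\ge\Delta$. If $E_0\le\Delta/4$, the condition on the steps holds automatically with $\theta=\frac12$.*

The proof is in Appendix A and applies to any concave quadratic on a polytope. It starts from the observation of [8] that a step of size $\eta$ uses up error of order $\eta^2$, yet removes at most a fraction $\eta$ of the weight lying off the optimal face. A potential function turns this into a bound at every accuracy, with an explicit constant.

### 2.3 Upper Bound on Regular Data

Let $\mathcal N_y$ be the set of unit edge directions of $Q_y$. Define
$$\operatorname{mar}_i(W):=\min_{\nu\in\mathcal N_{y_i}}|\langle\nu,z_i(W)\rangle| ,$$
which bounds from below the distance of the $i$-th score vector to a kink of the loss.

**Definition 2.** The data are *$(R,M,\tau)$-regular* if the following two conditions hold.

1. For all $B=[\beta_1,\dots,\beta_n]$, we have $\|\sum_ix_i\beta_i^\top\|\le R\big(\sum_i\|\beta_i\|+\sqrt{\tau n}\,\|B\|\big)$.
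2. For all $\delta\ge0$ and all $W$ with $\|W-W_\star\|^2\le b/(\lambda M)$, at most $n(M\delta+\tau)$ examples have $\operatorname{mar}_i(W)\le\delta$.

Condition 1 always holds with $R=\max_i\|x_i\|$. Counts of examples near a kink were used for coordinate ascent in [4].

**Theorem 2.2.** *Let the data be $(R,M,\tau)$-regular. Put $\kappa=1+bMR^2/\lambda$ and $\epsilon_0=b(bM\gamma+\tau)^2/M$. Every run of LSFW stops within*
$$O\Big(\kappa\log(2+E_0/\epsilon)+\kappa\,\epsilon_0/\epsilon\Big)$$
*iterations, where the implied constant is absolute.*

The proof, in Appendix B, is an approximate form of the classical argument for strongly convex domains [11]. It makes precise a heuristic from the bundle method literature [5], that an average of many hinge losses behaves like a smooth function.

### 2.4 Direction Finding by Projection

For $\gamma>0$, one may instead take $u_i$ to be the Euclidean projection of $z_i(W(A))/\gamma$ onto $Q_{y_i}$, and keep the line search. This is the generalized conditional gradient method [12].

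**Theorem 2.3.** *Let the data be $(R,M,\tau)$-regular, and put $K=1+R^2(bM+\tau/\gamma)/\lambda$. Each iteration with the projected direction decreases $E$ by at least $1/(84K)$ times the current duality gap. In particular, $E_{t+1}\le(1-\frac1{84K})E_t$.*

The proof is in Appendix C. The usual condition number for smooth losses is $R^2/(\lambda\gamma)$ [4]. In contrast, $K$ stays bounded as $\gamma$ decreases to $\tau$.

## 3 Evaluation on Random Data

We now evaluate $\Delta$, $R$, $M$ and $\tau$ for Gaussian data. Throughout, $n\ge3$ and
$$\tau_n:=\frac{d\log n}{n}.$$

### 3.1 Effect of Smoothing

Let the labels be arbitrary. Let the inputs $x_i\sim N(\bar x_i,I_d)$ be independent, with arbitrary centers satisfying $\|\bar x_i\|\le\rho$.

Call $W$ *$\omega$-separated* if $\|W\|\ge\omega$, and $\|W\nu\|\ge\omega$ for every $y$ and every $\nu\in\mathcal N_y$ with $\nu_y=0$. For the max hinge loss, these $\nu$ have the form $(e_j-e_k)/\sqrt2$. The condition then says that the weight vectors of different categories stay apart.

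The positive constants $c,C$ below depend only on $\mathcal B,\lambda,\rho,\omega$, and may change from one occurrence to the next.

**Theorem 3.1.** *Let $\tau_n\le c$. With probability at least $1-C/n$, the following hold for every $\gamma\in[0,1]$ for which $W_\star$ is $\omega$-separated, and every $\epsilon\in(0,c]$.*

*(a) The data are $(C\sqrt{\log n},\,C,\,C\tau_n)$-regular, and*
$$N(\epsilon)\le C\log n\,\Big(\log\frac n\epsilon+\frac{(\gamma+\tau_n)^2}{\epsilon}\Big).$$

*(b) If $\gamma\ge C\tau_n$, then $\Delta\ge c\gamma^2$.*

*(c) We have $N(\epsilon)\ge c\Delta/(\epsilon\log^2(1/\epsilon))$. The same bound, multiplied by $\theta^4$, holds for any run from $A=0$ whose steps are at most $1-\theta$.*

The proof is in Appendix D. The reason for (b) is that smoothing moves a number of order $\gamma n$ of the optimal vectors $\alpha_i$ away from the vertices. Rounding each one back costs order $\gamma/n$.

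Thus for $\gamma\ge C\tau_n$, LSFW needs $\gamma^2/\epsilon$ iterations up to logarithms. By Theorem 2.3, the projected direction needs only $O(\log n\,\log(n/\epsilon))$ on the same problem.

### 3.2 Effect of Dimension

In the *two-class model*, $m=2$ and the loss is the max hinge. The centers are $\mu$ for the first category and $-\mu$ for the second, with $\|\mu\|=\rho>0$. The constants now depend only on $\lambda$ and $\rho$.

**Theorem 3.2.** *Consider the two-class model with $\tau_n\le c$. With probability at least $1-C/n$, the following hold for all $\gamma\in[0,1]$. The minimizer $W_\star$ is $c$-separated. If also $d\ge C\log n$, then*
$$\Delta\ge\frac{c\,d^2}{n^2\log n},$$
*and consequently, for all $\epsilon\in(0,c]$,*
$$\frac{c\,(\gamma+\tau_n)^2}{\epsilon\,\log^3n\,\log^2(1/\epsilon)}\ \le\ N(\epsilon)\ \le\ C\log n\,\Big(\log\frac n\epsilon+\frac{(\gamma+\tau_n)^2}{\epsilon}\Big).$$

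The proof is in Appendix E. Dimension therefore acts like smoothing with parameter $d/n$. The two effects are analogous, as [1] suggested, but here both are harmful. The vertex gap is a quadratic counterpart of the integrality gap of a random binary program [13].

### 3.3 Zero Initialization

The step condition in Theorem 3.1(c) guards against a lucky full step that lands on the optimal face. The next theorem removes the condition for the two-class model.

**Theorem 3.3.** *In the two-class model, fix $d$, $\mu$ and $\gamma\in(0,\frac12)$, and train on the first $n$ terms of an infinite sample. For every $\lambda$ outside a countable set, there is almost surely a $c>0$ with the following property. For all large $n$ and all $\epsilon\le c$, LSFW started at $A=0$ needs at least $c/(\epsilon\log^2(1/\epsilon))$ iterations.*

The proof is in Appendix F. Together with Theorems 3.1(a) and 3.2 at $\gamma=0$, this gives the example in Section 1.

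## 4 Conclusions

On large Gaussian samples, the cost of LSFW is governed by the distance of the dual optimum from the vertices. The Moreau envelope increases this distance, and so does dimension. Smoothing yields linear convergence when the direction finding step uses a projection.

The results have three limits. The lower bounds concern the dual error and the duality gap, and make no claim about the primal error alone. The lower bound in $d/n$ and the unconditional result for the zero initialization are proved only for two classes. Finally, Section 3 fixes $\lambda$ and requires $n\gg d$. The experiments of [1] use $\lambda=1/n$ and more parameters than examples, so our results do not contradict their plots.

## A Proof for Theorem 2.1

Consider one iteration. Mark the new values by primes, and put $r=\|U-A\|_D^2$. By (1),
$$g\ge\langle\nabla D(A),A_\star-A\rangle=2E-h\ge E.$$
Hence $\Delta\le E(U)=E-g+r/2\le r/2$. Since $E'=E-\eta g+\eta^2r/2$ and $\eta r\le g$,
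$$E'\le E-\eta g/2\le E-\eta^2\Delta .\tag{2}$$
So $\eta^2\le E/\Delta$, which proves the last assertion of the theorem. Since $h$ is affine and non-negative, we also have $h'\ge(1-\eta)h>0$.

**The ratio $k=E/h$.** The inequality $g\ge2E-h$ and (2) give
$$E'\le(1-\eta)E+\eta h/2\le(1-\eta/2)E .$$
Therefore
$$k'\le k+\frac{\eta}{2(1-\eta)}\le k+\theta^{-1}\log\frac E{E'} .$$
It follows that $k\le\Lambda:=k_0+\theta^{-1}\log(E_0/\epsilon)$ as long as $E>\epsilon$.

**The potential $\varphi=E/h^2$.** Note that $\varphi=k^2/E\ge1/E$. The identity
$$E(1-\eta)^2-(E-\eta^2\Delta)(1-E/\Delta)=(E-\eta\Delta)^2/\Delta$$
and (2) show that
$$\varphi'\le\frac{\varphi}{1-E/\Delta}\qquad\text{if }E<\Delta.\tag{3}$$
If $E\le\Delta/2$, this gives $\varphi'\le\varphi+2k^2/\Delta$. If $E>\Delta/2$, then $\varphi'\le\varphi/\theta^2\le2k^2/(\theta^2\Delta)$. At the first $t$ with $E_t\le\epsilon$, we therefore have
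$$\frac1\epsilon\le\varphi_t\le\frac{k_0^2}{E_0}+\frac{2t\Lambda^2}{\theta^2\Delta},$$
which is the claimed bound.

Finally, suppose that $E_t\le a\Delta/t$ for all large $t$, with $a<1$. Then (3) gives $\varphi_t=O(t^a)$. This contradicts $\varphi_t\ge1/E_t\ge t/(a\Delta)$. q.e.d.

## B Proof for Theorem 2.2

If $u$ maximizes $\langle\cdot,z\rangle$ over $Q_y$, then
$$\langle z,u-\alpha\rangle\ge\min_{\nu\in\mathcal N_y}|\langle\nu,z\rangle|\cdot\|u-\alpha\|\qquad(\alpha\in Q_y).\tag{4}$$
To see this, take the open ball around $z$ whose radius is this minimum. No point of the ball is orthogonal to an edge. So the maximizer is unique and locally constant on the ball, and hence equals $u$ throughout. Thus $\langle z',u-\alpha\rangle\ge0$ for every $z'$ in the ball, which is (4).

Put $f=bM\gamma+\tau$, and evaluate $z_i$ and $\operatorname{mar}_i$ at $W(A)$.

**Lemma B.1.** *Let $G\ge E(A)$ be positive. If $p_i\in[0,2b]$ and $\operatorname{avg}\,(\operatorname{mar}_i-\gamma b)_+\,p_i\le G$, then*
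$$\operatorname{avg}p_i\le2\sqrt{2bMG}+2bf .$$

*Proof.* If $G\ge b/(2M)$, the first term is already at least $2b$. Otherwise (1) gives $\|W(A)-W_\star\|^2\le b/(\lambda M)$. By condition 2, at most $n(M\delta+f)$ indices then have $\operatorname{mar}_i\le\gamma b+\delta$. The other indices contribute at most $G/\delta$ to the average. So $\operatorname{avg}p_i\le G/\delta+2b(M\delta+f)$, and we take $\delta=\sqrt{G/(2bM)}$. q.e.d.

Let $p_i=\|u_i-\alpha_i\|$. Applying (4) to $z_i-\gamma\alpha_i$ shows that the lemma holds with $G=g$. Hence
$$\operatorname{avg}p_i\le q:=2\sqrt{2bMg}+2bf,\qquad\operatorname{avg}p_i^2\le2bq .$$
Since $2b\tau\le q$, condition 1 gives $\lambda\|W(U-A)\|\le2Rq$. Since $2b^2M\gamma\le q$,
$$\|U-A\|_D^2\le\frac{4R^2q^2}\lambda+2b\gamma q\le\frac{4\kappa q^2}{bM}\le64\kappa(g+\epsilon_0).$$
The iteration therefore decreases $E$ by at least
$$\frac{\eta g}2\ge\frac{g^2}{128\kappa(g+\epsilon_0)} .$$

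Once $E\le2s$, at most $256\kappa(1+\epsilon_0/s)$ further iterations can have $g>s$. An iteration with $g\le s$ has $E\le s$. Apply this for $s=2^j\epsilon$, with $j$ decreasing from $\lceil\log_2(2+E_0/\epsilon)\rceil$ to $0$. We reach $g\le\epsilon$ within the stated number of iterations.

It remains to compare $g$ with the duality gap. With $\psi_i(u)=\langle u,z_i\rangle-\frac\gamma2\|u\|^2$,
$$P(W(A))-D(A)=\operatorname{avg}\Big(\max_{Q_{y_i}}\psi_i-\psi_i(\alpha_i)\Big).\tag{5}$$
This is at most $g$, by concavity of $\psi_i$. q.e.d.

## C Proof for Theorem 2.3

Let $G$ be the duality gap, and let $p_i=\|u_i-\alpha_i\|$. The projected point $u_i$ maximizes $\psi_i$, so (5) gives
$$G=\operatorname{avg}\Big(\langle z_i-\gamma u_i,\,u_i-\alpha_i\rangle+\frac\gamma2p_i^2\Big).$$
The point $u_i$ also maximizes $\langle\cdot,z_i-\gamma u_i\rangle$. By (4), the hypothesis of Lemma B.1 holds, and moreover $\operatorname{avg}p_i^2\le2G/\gamma$.

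If $G\ge\epsilon_0$, the lemma gives $\operatorname{avg}p_i\le5\sqrt{bMG}$. If $G\ge b/(2M)$, the same bound follows from $p_i\le2b$. In the remaining case, split the indices as in the lemma with $\delta=f/M$, and apply Cauchy–Schwarz to the at most $2fn$ indices of small margin:
$$\operatorname{avg}p_i\le GM/f+2\sqrt{fG/\gamma}\le\sqrt{bMG}+2\sqrt{fG/\gamma}.$$
Since $bM\le f/\gamma$, in all cases $\operatorname{avg}p_i\le5\sqrt{fG/\gamma}$. Condition 1 now gives
$$\lambda\|W(U-A)\|^2\le(5+\sqrt2)^2\,\frac{R^2fG}{\lambda\gamma}\le42KG .$$
By concavity of the $\psi_i$, a step of size $\eta$ increases $D$ by at least $\eta G-21\eta^2KG$. The exact line search does at least as well as $\eta=1/(42K)$. q.e.d.

## D Proof for Theorem 3.1

We use two standard facts [14]. A $d\times k$ standard Gaussian matrix has operator norm at most $C(\sqrt d+\sqrt k+t)$ with probability at least $1-2e^{-t^2}$. Halfspaces cut out at most $(2n+1)^{d+1}$ subsets of $2n$ points in $\mathbb R^d$.

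The following lemma is the Vapnik–Chervonenkis symmetrization argument. We include the proof because the inputs are not identically distributed.

**Lemma D.1.** *Fix $\ell_0$. Consider all $S\subset\mathbb R^d\times[m]$ whose slices are Boolean combinations of at most $\ell_0$ halfspaces. Let $Z(S)$ be the number of examples in $S$, and let $\pi(S)=\mathbb EZ(S)$. With probability at least $1-1/n$, all such $S$ satisfy*
$$\pi(S)/8-L\le Z(S)\le8\pi(S)+L,\qquad L=C_{\ell_0,m}\,d\log n .$$

*Proof.* Let $Z'$ be the count for an independent copy of the sample. If $S$ violates the upper bound, Markov's inequality gives $Z>4Z'+L$ with conditional probability at least $\frac12$. If $S$ violates the lower bound, then $\pi(S)\ge8$, and Chebyshev's inequality gives $Z'>4Z+L$ with conditional probability at least $\frac12$. The failure probability is thus at most $4\Pr(\exists S:\ Z-4Z'>L)$.

Condition on the unordered pairs $\{x_i,x_i'\}$. The sets $S$ have at most $n^{Cd}$ traces on these points. For a fixed trace, each pair contributes to $\mathbb Ee^{(Z-4Z')/2}$ a factor $1$, $e^{-3/2}$ or $(e^{1/2}+e^{-2})/2$, and each of these is at most $1$. So the failure probability is at most $4n^{Cd}e^{-L/2}$. q.e.d.

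The lemma is uniform in $S$. We may therefore estimate $\pi(S)$ for deterministic $W$ and $\gamma$, and afterwards substitute data-dependent values.

### D.1 Proof for (a)

By a union bound, with probability at least $1-1/n$ every $d$ of the inputs form a matrix of operator norm at most $C\sqrt{d\log n}$. Following [15], sort the $\beta_i$ by decreasing norm and cut them into blocks of size $d$. The first block has Frobenius norm at most $\|B\|$. Each later block has Frobenius norm at most $d^{-1/2}$ times the sum of the norms in the preceding block. Summing over the blocks gives condition 1.

For condition 2, take $M\ge4b/(\lambda\omega^2)$, so that every relevant $W$ is $\frac\omega2$-separated. Fix such a $W$, an index $i$ with label $y$, and $\nu\in\mathcal N_y$. Then $\langle\nu,z_i\rangle=\nu_y-X$, where $X$ is Gaussian with standard deviation $\sigma=\|W\nu\|$ and mean of modulus at most $\rho\sigma$.

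- If $\nu_y=0$, then $\sigma\ge\omega/2$, and $\Pr(|X|\le\delta)\le2\delta/\omega$.
- If $\nu_y\ne0$, then either $X=0$ or its density $p$ satisfies $|s|\,p(s)\le(\rho+1)/2$ for all $s$. This gives $\Pr(|\nu_y-X|\le\delta)\le2(\rho+1)\delta/|\nu_y|$ for $\delta\le|\nu_y|/2$. For larger $\delta$ the same bound is trivial.

Thus $\Pr(\operatorname{mar}_i(W)\le\delta)\le C\delta$, and Lemma D.1 gives condition 2.

Finally, $D(A_\star)\le P(0)\le b$ and condition 1 imply $E_0\le C\log n$ for every start. Theorem 2.2 gives the bound on $N(\epsilon)$.

### D.2 Proof for (b)

We have $W_\star\mathbf 1=0$ and $\omega\le\|W_\star\|\le\sqrt{2b/\lambda}$. Fix any $W$ with these properties, and an index $i$ with label $y$. Choose a unit vector $v$ such that $s=W^\top v$ has norm $\|W\|_{\rm op}$. Then $s\in\mathbf 1^\perp$ and $c\le\|s\|\le C$.

Write $x_i=x'+tv$, where $t\sim N(0,1)$ is independent of $x'$. Then $z_i=z'-ts$ with $z'=e_y-W^\top x'$. By Markov's inequality, $\|z'\|\le C$ with probability at least $\frac12$. Condition on such an $x'$.

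Let $\alpha(t)$ be the projection of $(z'-ts)/\gamma$ onto $Q_y$, and let $w>0$ be the least width of $Q_y$ within $\mathbf 1^\perp$. The point $\alpha(t)$ maximizes $\langle\alpha,z'-ts\rangle-\frac\gamma2\|\alpha\|^2$. So $\langle\alpha(t),s\rangle$ is within $C/|t|$ of the minimum of $\langle\cdot,s\rangle$ on $Q_y$ when $t>0$, and of its maximum when $t<0$. Hence $\|\alpha(t_0)-\alpha(-t_0)\|\ge w/2$ for a constant $t_0$.

Let $\ell$ be the smaller of $w/2$ and the least distance between two vertices. The open balls of radius $\ell/3$ around the vertices are disjoint, and none contains both $\alpha(t_0)$ and $\alpha(-t_0)$. So $\alpha(t)$ lies outside all of them for some $|t|\le t_0$. The path is $(\|s\|/\gamma)$-Lipschitz, so it stays at distance at least $\ell/6$ from the vertices on an interval of length $c\gamma$ around that $t$.

Consequently, with probability at least $c\gamma$, the projection of $z_i/\gamma$ has maximum-norm distance at least $\ell/(6\sqrt m)$ from every vertex. The projection is piecewise affine, so this event is of the kind allowed in Lemma D.1, with $\ell_0$ depending only on $\mathcal B$. When $\gamma\ge C\tau_n$, it therefore occurs for at least $c\gamma n$ examples.

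For $W=W_\star$, these projections are columns of $A_\star$. By (1), every vertex $U$ has
$$E(U)\ge\frac\gamma{2n}\|U-A_\star\|^2\ge c\gamma^2 .$$

### D.3 Proof for (c)

Optimality of $A_\star$ and $0\in Q_{y_i}$ give
$$h(0)=\operatorname{avg}\max_{u\in Q_{y_i}}\langle u,\,z_i(W_\star)-\gamma\alpha_{\star i}\rangle\ge\operatorname{avg}\big(\Phi(W_\star^\top x_i;y_i)-b^2\big)_+ .$$
In the notation of D.2, the values of $\Phi$ at $t$ and at $-t$ sum to at least $|t|w\|s\|-C$. So $\Phi\ge b^2+1$ with probability at least $c$. Lemma D.1 yields
$$c\le h(0)\le E(0)\le b .$$
Theorem 2.1 now proves the claim for runs from $0$.

For the bound on $N(\epsilon)$, we may assume $\Delta>0$. Since $0$ is a vertex, there is $\sigma\in(0,1)$ with $E((1-\sigma)A_\star)=\Delta/4$. Start there. By (1), $k_0\le E(0)/h(0)\le C$. Theorem 2.1 with $\theta=\frac12$ gives the claim when $\epsilon\le\Delta/(8k_0^2)$. For larger $\epsilon\le c$, the claim follows from $N(\epsilon)\ge1$, which holds because $E(0)>\epsilon$. q.e.d.

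## E Proof for Theorem 3.2

Let $\xi_i=x_i$ for the first category and $\xi_i=-x_i$ for the second. These are i.i.d. $N(\mu,I_d)$. Write $\alpha_i=a_i(e_{y_i}-e_{3-y_i})$ with $a_i\in[0,1]$. Then
$$D(a)=\operatorname{avg}(a_i-\gamma a_i^2)-\frac\lambda4\|v(a)\|^2,\qquad v(a)=\frac2{\lambda n}\sum_ia_i\xi_i ,$$
and $\|W\|^2=\|v\|^2/2$. Also,
$$n\,\partial D/\partial a_i=1-\langle v,\xi_i\rangle-2\gamma a_i .\tag{6}$$

Put $\Xi=[\xi_1,\dots,\xi_n]$. With probability at least $1-C/n$, the following hold.

- We have $\|\Xi\|_{\rm op}^2\le Cn$ and $\|\operatorname{avg}\xi_i\|\ge\rho/2$.
- Every submatrix of $\Xi$ with at most $2d/\log n$ columns has squared operator norm at most $Cd$.
- Uniformly for $\|v\|\le C$, the average $\operatorname{avg}(1-\langle v,\xi_i\rangle)_+$ is within $C\sqrt{\tau_n}$ of its expectation.

The second item is a union bound. For the third, the average is $C/\sqrt n$-Lipschitz in the data. Apply Gaussian concentration on a $1/n$-net of $n^{Cd}$ points, and extend to all $v$ using the first item.

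### E.1 Proof for Separation

Let $a_0=\min\{1,1/(2\gamma)\}\ge\frac12$. By (6), $|a_{\star i}-a_0|\le2|\langle v_\star,\xi_i\rangle|$. For $\gamma\ge\frac14$ this is a Lipschitz bound. For $\gamma<\frac14$ it holds because $a_{\star i}=1$ unless $\langle v_\star,\xi_i\rangle\ge\frac12$. Therefore
$$\frac\lambda2\|v_\star\|=\|\operatorname{avg}a_{\star i}\xi_i\|\ge\frac\rho4-\frac2n\|\Xi\|_{\rm op}^2\|v_\star\| ,$$
and so $\|v_\star\|\ge c$.

### E.2 Two Properties of a Good Vertex

Suppose that $u\in\{0,1\}^n$ has $E(u)\le c_1d^2/(n^2\log n)$, where $c_1\le1$ is chosen below. By (1) and E.1, $v=v(u)$ satisfies $c\le\|v\|\le C$. Let $I$ be the support of $u$, and define
$$k=|I|,\qquad s=\sum_{i\in I}\xi_i,\qquad\nu=\frac s{\|s\|},\qquad\zeta=\frac{\|s\|}k-\langle\mu,\nu\rangle .$$
Note that $\|s\|\ge cn$.

**First property: $\zeta\le-c_2$ for a constant $c_2>0$.** Let $z_i=1-\langle v,\xi_i\rangle$ and $\Gamma=\operatorname{avg}\big((z_i)_+-u_iz_i\big)$. On the segment from $u$ to the indicator of $\{i:z_i>0\}$, the function $D$ has initial slope at least $\Gamma$ and curvature at most $C$. Hence $E(u)\ge c\min\{\Gamma,\Gamma^2\}$, and so $\Gamma\le C\tau_n$.

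Put $\beta=1-\langle v,\mu\rangle$. Then $\operatorname{avg}u_iz_i=\frac kn(\beta-\|v\|\zeta)$. With $G\sim N(0,1)$, we obtain
$$-\frac kn\|v\|\,\zeta\ \ge\ \mathbb E(\beta-\|v\|G)_+-\beta_+-C\sqrt{\tau_n}.$$
Since $|\beta|\le C$, $\|v\|\ge c$ and $\tau_n$ is small, the right side is at least a positive constant. This proves the first property.

Now set
$$c_3=\min\{1,\ c_2/(12\rho)\},\qquad j=\lfloor c_3d/\log n\rfloor,\qquad\delta=c_3d/n .$$
We have $j\ge1$ because $d\ge C\log n$. Call $I$ *sorted* for $p\in\mathbb R^n$ if there are no $j$-element sets $J\subset I$ and $J'\subset I^c$ with $\min_Jp\ge\max_{J'}p+\delta$.

**Second property: $I$ is sorted for $p_i=\langle\xi_i,\nu\rangle$.** Suppose such $J,J'$ exist, and put $s'=\sum_J\xi_i-\sum_{J'}\xi_i$. Then $\langle s,s'\rangle\ge\|s\|j\delta\ge cjd$ and $\|s'\|^2\le Cjd$.

For $\sigma\in[0,1]$, let $a=u-\sigma(\mathbf 1_J-\mathbf 1_{J'})$. This point is feasible. It has the same sum as $u$ and no larger sum of squares. Hence, for a small constant $\sigma$,
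$$D(a)-D(u)\ge\frac{2\sigma\langle s,s'\rangle-\sigma^2\|s'\|^2}{\lambda n^2}\ge\frac{cjd}{n^2}.$$
This exceeds $E(u)$ if $c_1$ is small enough, which is impossible.

### E.3 No Set Has Both Properties

Fix a non-empty set $I$, and let $G\in\mathbb R^n$ be standard Gaussian, with mean $\bar G_I$ over $I$. The residuals $\xi_i-s/k$ for $i\in I$, and the vectors $\xi_i$ for $i\notin I$, are independent of $s$. So, jointly with $\zeta$, the vector $(p_i-\langle\mu,\nu\rangle)_i$ has the law of
$$G_i-\bar G_I+\zeta\quad(i\in I),\qquad G_i\quad(i\notin I),$$
where $\zeta$ is independent of $G$. If $\zeta$ had the law $N(0,1/k)$, this vector would be standard Gaussian.

We compare the true law of $\zeta$ with $N(0,1/k)$. In polar coordinates $s/k=r\nu$, the density of $N(\mu,I_d/k)$ is proportional to
$$r^{d-1}\exp\Big(-\frac k2(r-\langle\mu,\nu\rangle)^2\Big)\exp\Big(\frac k2\langle\mu,\nu\rangle^2\Big).$$
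So the density of $\zeta$ relative to $N(0,1/k)$ is
$$\mathcal L(\zeta)=\int(\zeta+\langle\mu,\nu\rangle)_+^{d-1}\,d\chi(\nu)$$
for some finite positive measure $\chi$ on the sphere. This function is non-decreasing and has mean $1$ under $N(0,1/k)$. Hence $\mathcal L(0)\le2$. For $\zeta<0$ and $a\le\rho$ we have $(\zeta+a)_+\le a_+e^{\zeta/\rho}$. Therefore
$$\mathcal L(\zeta)\le2e^{-c_2(d-1)/\rho}\qquad\text{for }\zeta\le-c_2 .$$

Being sorted is unaffected by adding a constant to all $p_i$. Summing over $I$, the expected number of sets with both properties is at most
$$2e^{-c_2(d-1)/\rho}\ \mathbb E\,\#\{I:\ I\text{ is sorted for }G\}.\tag{7}$$

It remains to count the sorted sets. At most $n^j$ sets have $|I^c|<j$. For any other sorted $I$, let $G_l$ be the $j$-th smallest entry in $I^c$. Fewer than $j$ elements of $I^c$ lie below $G_l$. Fewer than $j$ elements of $I$ lie at or above $G_l+\delta$. So $I$ is determined by $l$, two sets of size less than $j$, and a subset of the window $\{i:G_l<G_i<G_l+\delta\}$.

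Given $G_l$, each other index falls in the window independently with probability at most $\delta$. The expected number of sorted sets is thus at most
$$n^j+n^{2j+1}(1+\delta)^n\le2n\,e^{3c_3d}.$$
By the choice of $c_3$, the quantity (7) is at most $1/n$ when $d\ge C\log n$. This proves the bound on $\Delta$.

Combining it with Theorem 3.1(b) gives $\Delta\ge c(\gamma+\tau_n)^2/\log^3n$ for all $\gamma\in[0,1]$. Parts (a) and (c) of Theorem 3.1 then give the bounds on $N(\epsilon)$. q.e.d.

## F Proof for Theorem 3.3

We keep the notation of Appendix E. All limits are almost sure as $n\to\infty$, and constants may now depend on the fixed parameters.

### F.1 The Exceptional Values

By the law of large numbers and strong convexity, $v_\star$ converges to the population minimizer $\bar v$. By symmetry, $\bar v=\vartheta\mu/\rho$. We have $\vartheta>0$, because the population risk decreases at $0$ in the direction $\mu$. The stationarity equation determines $\lambda$ from $\vartheta$, so distinct $\lambda$ give distinct $\vartheta$.

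Let $S=\langle\bar v,\xi\rangle$. Its law is $N(\vartheta\rho,\vartheta^2)$, with density $p_\vartheta$. Let $\bar a$ be $(1-S)/(2\gamma)$ clipped to $[0,1]$. Call an example *low*, *middle* or *high* according as $S<1-2\gamma$, $1-2\gamma\le S\le1$ or $S>1$. Define
$$F(\vartheta)=\mathbb E\big[(1-2\bar a)S\,;\ \text{middle}\big]=\int_{1-2\gamma}^1\frac{s-1+\gamma}\gamma\,s\,p_\vartheta(s)\,ds .$$
This function is real-analytic for $\vartheta>0$. For small $\vartheta$ it is negative, since $s\,p_\vartheta(s)$ is then strictly decreasing on the interval. So it has countably many zeros. We exclude the corresponding values of $\lambda$.

### F.2 Reduction to Three Iterates

A positive limiting fraction of the $a_{\star i}$ lies in $[\frac13,\frac23]$, so $\Delta\ge c$ for large $n$. Also $E_0\le1$, and $\|U-A\|_D^2\le C$ for all feasible $U,A$. Hence $\eta_t\ge\min\{1,E_t/C\}$. By (2), there is a $T$ independent of $n$ with $E_T\le\Delta/4$. All steps from $T$ on are at most $\frac12$.

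Suppose the theorem fails. Then there are runs, with $n\to\infty$, that violate the claim for constants $c\to0$. Pass to a subsequence along which $\eta_t,h_t,E_t$ and $v_t$ converge for every $t\le T+2$.

Let $\sigma$ be the largest $t\le T$ with $\eta_{t-1}\to1$, and let $\sigma=0$ if there is none. The iterate $a^{(\sigma)}$ is entrywise within $o(1)$ of a vertex. All steps from $\sigma$ on are at most $1-\theta$, for a fixed $\theta>0$.

If one of $h_\sigma,h_{\sigma+1},h_{\sigma+2}$ had a positive limit, Theorem 2.1 applied from that iterate would give the claim with a fixed constant. So all three tend to $0$.

### F.3 Contradiction

**Claim.** *If $t\in\{\sigma,\sigma+1\}$ and $\lim E_t>0$, then $v_t\to\bar v$.*

In this case $\lim\eta_t>0$. Since $h_{t+1}=(1-\eta_t)h_t+\eta_th(u^{(t)})$, we get $h(u^{(t)})\to0$. Now
$$h(a)=\operatorname{avg}\Big[(1-2\gamma-\langle v_\star,\xi_i\rangle)_+(1-a_i)+(\langle v_\star,\xi_i\rangle-1)_+\,a_i\Big].$$
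So, apart from $o(n)$ indices, the high examples have $a_i^{(t)}=o(1)$ and $u_i^{(t)}=0$. Likewise the low examples have $a_i^{(t)}=1-o(1)$ and $u_i^{(t)}=1$.

The direction $u^{(t)}$ is chosen by the sign of (6), and every open ball contains a positive limiting fraction of the data. Hence $v=\lim v_t$ satisfies, for all $\xi\in\mathbb R^d$,
$$\langle\bar v,\xi\rangle>1\ \Rightarrow\ \langle v,\xi\rangle\ge1,\qquad\langle\bar v,\xi\rangle<1-2\gamma\ \Rightarrow\ \langle v,\xi\rangle\le1-2\gamma .$$
The first implication forces $v=r\bar v$ with $r\ge1$. The second forces $r\le1$, since $1-2\gamma>0$. This proves the claim.

Since $a^{(\sigma)}$ is within $o(1)$ of a vertex and $\Delta\ge c$, we have $\lim E_\sigma>0$. The claim gives $v_\sigma\to\bar v$. By (6), the direction finding step then flips all but $o(n)$ of the middle examples:
$$a_i^{(\sigma)}+u_i^{(\sigma)}=1+o(1).$$
On these examples, $a_i^{(\sigma+1)}$ is within $o(1)$ of $\eta_\sigma$ or of $1-\eta_\sigma$. But $\bar a$ has a positive density on $(0,1)$, so (1) gives $\lim E_{\sigma+1}>0$.

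The claim now gives $v_{\sigma+1}\to\bar v$. Since $\lim\eta_\sigma>0$, it follows that $v(u^{(\sigma)})\to\bar v$. Therefore
$$0=\lim\big(v_\sigma+v(u^{(\sigma)})-2v_\star\big)=\frac2\lambda\,\mathbb E\big[(1-2\bar a)\,\xi\,;\ \text{middle}\big],$$
where the exceptional indices contribute $o(1)$ by Cauchy–Schwarz. Taking the inner product with $\bar v$ gives $F(\vartheta)=0$, which was excluded. q.e.d.
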